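# A penalty whose local minimizers are all near-optimal for Sherrington–Kirkpatrick binary quadratic programs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Binary quadratic program; Generalized Fischer–Burmeister function; Strict saddle property; Sherrington–Kirkpatrick model

**Abstract.** We consider the binary quadratic program over $\{-1,1\}^n$ with a Wigner matrix and a small linear term. For every $\varepsilon>0$ we construct a smooth penalty on $\mathbb R^n$ that does not depend on the instance. With probability tending to one, every approximate second-order stationary point of the penalized objective is close to a binary vector whose value is within $\varepsilon n$ of the optimum. The tolerance and the smoothness constants do not depend on $n$. Hence one unconstrained minimization, from any starting point and with no parameter schedule, gives a near-optimal solution. The construction uses the homogeneity of the generalized Fischer–Burmeister function and Lopatto's theorem on the Parisi measure. In contrast, for Gaussian matrices, every even separable penalty on the box leaves a local minimizer that is not near-optimal in this sense.

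## 1. Introduction

We study the binary quadratic program (BQP)

$$\min\ f(x)=x^TQx+c^Tx\quad\text{over}\quad x\in\{-1,1\}^n. \tag{1}$$

Continuous approaches replace the constraint in (1) by a penalty and call a local solver. Following [19] (see also [18]), Chen, Li and Wu [6] use the generalized Fischer–Burmeister function

$$\phi_p(a,b)=\|(a,b)\|_p-(a+b),\qquad \psi_p=\tfrac12\phi_p^2,$$

and minimize

$$f(x)+\alpha\sum_i\psi_p(1+x_i,1-x_i)-\tau\sum_i\ln(1-x_i^2) \tag{2}$$

for increasing $\alpha$ and decreasing $\tau$. The schedule is meant to steer the solver past poor local minimizers. We ask whether a penalty can remove those minimizers altogether.

We answer this for the standard random model. Throughout, $A$ is symmetric with zero diagonal, and $A_{ij}=\xi_{ij}/\sqrt n$ for $i<j$. The $\xi_{ij}$ are independent copies of a fixed variable with mean zero, variance one and finite fourth moment. Put $H(x)=\frac12x^TAx$. The case $f=-H$ of (1) is the Sherrington–Kirkpatrick (SK) problem. By [3,4,22], in probability,

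$$\|A\|\to2,\qquad \frac1n\max_{z\in\{-1,1\}^n}H(z)\to P_*\approx0.763. \tag{3}$$

In the Gaussian case, the expected number of vectors that no single flip improves is exponential in $n$ [1].

We write "w.h.p." for "with probability tending to one". Let $\hat x$ be the vector of signs of $x$, with $\operatorname{sgn}0=1$. We call $x$ an *$\varepsilon$-solution* of (1) if

$$\|x-\hat x\|\le\varepsilon\sqrt n\quad\text{and}\quad f(\hat x)\le\min_{z\in\{-1,1\}^n}f(z)+\varepsilon n .$$

Our main result, Theorem 3.1, provides a penalty $R$ depending only on $n,p,\varepsilon$, and a tolerance $\delta>0$ independent of $n$. For $f=-H$, w.h.p. every $x\in\mathbb R^n$ with

$$\|\nabla(f+R)(x)\|\le\delta\sqrt n,\qquad \nabla^2(f+R)(x)\succeq-\delta I \tag{4}$$

is an $\varepsilon$-solution. This is a strict saddle property in the spirit of [9], and it persists under small adversarial changes of $Q$ and $c$. Theorem 4.1 shows that, for Gaussian $A$ and small $\varepsilon$, the function (2) fails to have this property for every choice of $p,\alpha,\tau$.

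Near-optimal algorithms for SK are known. Montanari [17] gave a message passing algorithm, which was extended in [8]; see also the fully polynomial algorithm of [11]. Its hypothesis on the Parisi measure was proved in a recent preprint of Lopatto [14], on which we also rely. The closest work to ours is that of Jekel, Sandhu and Shi [12], who adapted Subag's Hessian descent [21] to the cube by means of a time-dependent potential. We take from [17] the optimal martingale, and from [12,21] the idea of controlling the Hessian spectrum uniformly in the point.

The analyses in [8,12,17] concern one prescribed trajectory from the origin and do not exclude traps elsewhere. Global landscape theorems are known for low-rank semidefinite relaxations [15], but they concern the optimum of the relaxation. Local convexity is known for a planted model [5], and quartic penalties for SK have been studied by physics methods [23]. To our knowledge, no instance-independent penalty was known whose approximate second-order stationary points are all near-optimal for SK.

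The construction starts from the quasi-linearity of $\phi_p$ emphasized in [6]. If the constant $1$ inside $\psi_p$ in (2) is replaced by $\|x\|/\sqrt n$, that penalty becomes homogeneous of degree two, like $H$. After a radial term is added, a poor point can always be improved by shrinking it. This only moves the difficulty to the origin, where finding a descent direction amounts to solving (1) approximately. We therefore build a second penalty that supplies negative curvature all the way from the origin to the near-binary points. A smoothed minimum joins the two penalties without creating new traps.

Our constants grow very fast as $\varepsilon\to0$, and we make no claim about practical speed. The linear term must be small, so the $0$–$1$ test problems of [6], whose conversion to (1) creates a large linear term, are not covered.

## 2. Continuous formulation based on a rescaled $\psi_p$ function

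Fix $p\ge2$ and $\varepsilon\in(0,1)$. Constants $C,C_1,\dots$ may depend on $p$ and $\varepsilon$, but not on $n$. We write $\langle v\rangle=\frac1n\sum_iv_i$, and apply scalar functions and products to vectors coordinatewise. We use $0.76<P_*<0.84$; see Appendix C. Set

$$\eta=\frac{\varepsilon}{10},\qquad \alpha=\frac{72}{\eta^2},\qquad \nu=\frac{\eta^2}{10+16\alpha}, \tag{5}$$

$$q=q(x)=\frac{\|x\|^2}{n},\qquad r=\sqrt q,\qquad \Psi_p(x)=\sum_i\psi_p(r+x_i,\,r-x_i).$$

Three lemmas precede the construction.

**Lemma 2.1.** *The function $\Psi_p$ is positively homogeneous of degree two, and*

$$\tfrac16\|x-r\hat x\|^2\le\Psi_p(x)\le\|x-r\hat x\|^2\le2\|x\|^2 .$$

**Proof.** The function $u\mapsto\phi_p(1+u,1-u)$ is even, convex and $2^{1/p}$-Lipschitz. It equals $2^{1/p}-2$ at $0$ and vanishes at $1$. Its absolute value therefore lies between $(2-\sqrt2)\,|1-|u||$ and $\sqrt2\,|1-|u||$. Now use the homogeneity of $\phi_p$, square and sum. The last inequality holds because $x^T\hat x\ge0$. □

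**Lemma 2.2.** *There are $T\in(1-\nu,1)$ and a smooth function $\sigma:[0,T]\times\mathbb R\to[0,\infty)$, even in $m$ and zero for $|m|\ge1$, with the following property. If $B$ is a Brownian motion and*

$$dM_t=\sigma(t,M_t)\,dB_t,\qquad M_0=0,\qquad a(t):=\mathbb E\,\sigma(t,M_t), \tag{6}$$

*then $\mathbb E\,\sigma(t,M_t)^2=1$ for all $t$, and $\int_0^Ta(t)\,dt\ge P_*-\nu$. In particular $0\le a\le1$.*

This lemma is proved in Appendix A and is our only use of [14].

**Lemma 2.3.** *Fix $\Lambda\ge1$, $\kappa>0$ and an integer $k$, and put $\lambda=\kappa/(2\Lambda^2)$. W.h.p., simultaneously for all $d\in[-\Lambda,\Lambda]^n$ and $w\in[0,\Lambda]^n$ with*

$$\langle dw^2\rangle\le2\langle w\rangle\langle w^2\rangle^{1/2}-\kappa, \tag{7}$$

*the matrix $A-\operatorname{diag}(d)$ has more than $k$ eigenvalues greater than $\lambda$.*

The proof is in Appendix B. A related uniform estimate for Gaussian matrices appears in [12].

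We now define the first penalty. Choose a smooth function $\vartheta$ on $[0,\infty)$ such that

$$\vartheta(0)=\nu,\qquad \vartheta(1)=\nu+P_*-\eta^2,\qquad P_*-3\eta\le\vartheta'\le P_*+\eta^2,$$

with $\vartheta'=P_*+\eta^2$ on $[0,1-\eta]$ and $\vartheta'$ constant on $[1,\infty)$. This is possible, since the required mean of $\vartheta'$ on $[1-\eta,1]$ is $P_*+\eta^2-2\eta$. Note that $0.4\le\vartheta'\le1$. Put

$$R_{\rm out}(x)=n\vartheta(q)+\alpha\Psi_p(x). \tag{8}$$

**Proposition 2.1.** *Suppose that*

$$\|A\|\le3,\qquad \max_{z\in\{-1,1\}^n}H(z)\le(P_*+\eta^2/4)\,n. \tag{9}$$

*If $x\ne0$ and $x^T\nabla(R_{\rm out}-H)(x)\le\frac12\eta^2\|x\|^2$, then*

$$q>1-\eta,\qquad H(\hat x)\ge(P_*-4\eta)n,\qquad \|x-r\hat x\|\le\eta\|x\| .$$

**Proof.** By Euler's identity, the hypothesis reads

$$\vartheta'(q)\|x\|^2\le H(x)-\alpha\Psi_p(x)+\tfrac14\eta^2\|x\|^2 .$$

Let $y=x-r\hat x$. Since $\|r\hat x\|=\|x\|$, Lemma 2.1 gives

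$$\begin{aligned}H(x)-\alpha\Psi_p(x)&\le qH(\hat x)+3\|x\|\|y\|+\tfrac32\|y\|^2-12\eta^{-2}\|y\|^2\\&\le qH(\hat x)+\tfrac14\eta^2\|x\|^2-\eta^{-2}\|y\|^2 .\end{aligned}$$

Combining these inequalities and dividing by $\|x\|^2=nq$, we obtain

$$\vartheta'(q)+\frac{\|y\|^2}{\eta^2\|x\|^2}\le\frac{H(\hat x)}n+\frac{\eta^2}2\le P_*+\frac34\eta^2 .$$

Thus $\vartheta'(q)<P_*+\eta^2$, which forces $q>1-\eta$. The other two claims follow from $\vartheta'\ge P_*-3\eta$ and $4\eta\le1$. □

The second penalty measures how far the coordinates of $x$ are from behaving like a sample of the diffusion (6). Define the $\mathbb R^2$-valued functions

$$g(s,m)=\big(\sigma(s,m)-a(s),\ \sigma(s,m)^2-1\big),\qquad \rho(t,s,m)=\mathbb E\,g(s,M^{t,m}_s).$$

Here $0\le t\le s\le T$, and $M^{t,m}$ solves the equation in (6) from the point $m$ at time $t$.

The function $\rho$ is smooth, with bounded derivatives of every order. For derivatives in $m$, this is the smoothness of stochastic flows with smooth, compactly supported coefficients [13]. Derivatives in $s$ come from Itô's formula, and those in $t$ from Kolmogorov's backward equation. We have

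$$\partial_t\rho+\tfrac12\sigma(t,m)^2\,\partial_m^2\rho=0,\qquad \rho(t,t,m)=g(t,m),\qquad \rho(0,s,0)=0. \tag{10}$$

Let $C_1\ge1$ bound $|\partial_t\rho|$ and $|\partial_s\rho|$. Put $\gamma=8C_1^2$ and $\ell=\min\{\nu,1/(4C_1)\}$, and choose $K$ with

$$Ke^{-\gamma}\ge16(6+4\alpha)/\ell. \tag{11}$$

Writing $\bar\rho(t,s,x)=\frac1n\sum_i\rho(t,s,x_i)$, define

$$\Delta(t,x)=\int_t^T|\bar\rho(t,s,x)|^2ds,\qquad \Gamma(t,x)=\int_0^t(a(s)-\nu)\,ds+Ke^{-\gamma t}\Delta(t,x).$$

Let $t(q)$ be smooth and nondecreasing, equal to $q$ for $q\le T-\nu$, constant for $q\ge1$, and smaller than $T$. Put

$$R_{\rm in}(x)=n\,\Gamma\big(t(q(x)),x\big). \tag{12}$$

By (10) and Lemma 2.2,

$$R_{\rm in}(0)=0,\qquad R_{\rm in}(x)\ge(P_*-3\nu)n\quad\text{if } q\ge T-\nu. \tag{13}$$

**Proposition 2.2.** *Suppose that $q(x)<T-\nu$ and $R_{\rm in}(x)\le(4+4\alpha)n$. Then*

$$\nabla^2R_{\rm in}(x)=\operatorname{diag}(d)+E,\qquad \|d\|_\infty\le C,\quad\|E\|_F\le C,$$

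*and (7) holds with $w_i=\sigma(q,x_i)$ and $\kappa=\nu/2$.*

**Proof.** Put $t=q$, $K_t=Ke^{-\gamma t}$, $a=a(t)$, $b=\langle w^2\rangle$, and

$$\bar g=\bar\rho(t,t,x)=(\langle w\rangle-a,\ b-1).$$

We first show that $|\bar g|\le\frac12$. Otherwise $|\bar\rho(t,s,x)|\ge\frac14$ for $t\le s\le t+\ell$, so $\Delta\ge\ell/16$. Then (11) gives $R_{\rm in}/n\ge6+4\alpha-\nu$, contrary to the hypothesis. In particular $\frac12\le b\le\frac32$.

Differentiating (12) twice gives the stated decomposition, with

$$d_i=2\,\partial_t\Gamma+2K_t\int_t^T\bar\rho\cdot\partial_m^2\rho(t,s,x_i)\,ds,\qquad |E_{ij}|\le\frac Cn(1+|x_i|)(1+|x_j|).$$

Since $q<1$, the bounds on $d$ and $E$ follow.

Let $J=\int_t^T\bar\rho\cdot\partial_t\bar\rho\,ds$. Then $|J|\le C_1\sqrt\Delta$ and $\partial_t\Delta=2J-|\bar g|^2$. By (10), the average of $w_i^2\,\partial_m^2\rho(t,s,x_i)$ over $i$ is $-2\partial_t\bar\rho$. Hence

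$$\begin{aligned}\tfrac12\langle dw^2\rangle&=b\,\partial_t\Gamma-2K_tJ\\&=b(a-\nu)-K_t\big[b\gamma\Delta+b|\bar g|^2-2(b-1)J\big].\end{aligned}$$

We have $2|(b-1)J|\le2C_1|\bar g|\sqrt\Delta\le\frac14|\bar g|^2+4C_1^2\Delta$. As $b\ge\frac12$ and $\gamma=8C_1^2$, the bracket is at least $\frac14|\bar g|^2$. Moreover,

$$ba-\langle w\rangle\sqrt b\le\sqrt b\,\big(|b-1|+|\langle w\rangle-a|\big)\le2|\bar g| .$$

Since $K_t\ge16/\nu$, we conclude that

$$\tfrac12\langle dw^2\rangle-\langle w\rangle\sqrt b\le2|\bar g|-\frac{K_t}4|\bar g|^2-\frac\nu2\le\frac4{K_t}-\frac\nu2\le-\frac\nu4 .\qquad\square$$

## 3. Global smoothing function and a local algorithm for BQP

Fix a smooth convex function $S$ with $S(y)=0$ for $y\le-1$, $S(y)=y$ for $y\ge1$, and $S''>0$ on $(-1,1)$. Let $W(u)=u^2\zeta(|u|)$, where $\zeta$ is smooth and nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[1+\nu,\infty)$. Then $uW'(u)\ge2W(u)\ge0$. Our penalty is

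$$R(x)=R_{\rm in}(x)-n\tau\,S\!\left(\frac{R_{\rm in}(x)-R_{\rm out}(x)}{n\tau}\right)+L\sum_iW(x_i). \tag{14}$$

The constants $L\ge4$ and $\tau\in(0,\nu/2)$ are chosen in the proof below. The first two terms equal $\min\{R_{\rm in},R_{\rm out}\}$ wherever the two penalties differ by at least $n\tau$. The last term takes the place of the barrier in (2). The function $R$ is invariant under permutations and sign changes of the coordinates.

**Theorem 3.1.** *Let $p\ge2$ and $\varepsilon\in(0,1)$. There are $L,\tau,\delta,C>0$, depending only on $p$ and $\varepsilon$, such that the following hold.*

*(a) The function $R$ is $C^2$, with $R(0)=0$, $\|\nabla^2R\|\le C$ and $R(x)\ge4\|x\|^2-Cn$. If $p$ is an even integer, then $R$ is $C^\infty$ and $\nabla^2R$ is $C$-Lipschitz.*

*(b) W.h.p. over $A$, simultaneously for all symmetric $Q$ and all $c$ with*

$$\|2Q+A\|\le\delta,\qquad\|c\|\le\delta\sqrt n,$$

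*every $x\in\mathbb R^n$ satisfying (4) is an $\varepsilon$-solution of (1). In particular, every local minimizer of $f+R$ is an $\varepsilon$-solution.*

**Proof.** (a) This part holds for any fixed $L\ge4$ and $\tau\in(0,\nu/2)$. We estimate derivatives along a unit vector $v$.

The quantities $t(q(x))$ and $\bar\rho(t,s,x)$ have first derivatives $O(n^{-1/2})$, and second and third derivatives $O(n^{-1})$. Hence $R_{\rm in}=O(n)$, its first derivative is $O(\sqrt n)$, and its next two derivatives are $O(1)$. As $R_{\rm in}(0)=0$ and $R_{\rm out}\ge\nu n$, there is $q_0>0$, independent of $n,L,\tau$, such that

$$q\le q_0\quad\Longrightarrow\quad R_{\rm in}\le R_{\rm out}-\nu n/2. \tag{15}$$

So $R_{\rm out}$ affects (14) only where $q>q_0$.

The function $\psi_p$ is homogeneous of degree two and $C^2$ away from the origin. For even $p$ it is $C^\infty$ there. At $(r+x_i,r-x_i)$, its first and second derivatives are $O(r+|x_i|)$ and $O(1)$, and for even $p$ its third derivatives are $O(1/r)$. The $j$th derivative of $r$ along $v$ is $O(n^{-j/2}r^{1-j})$.

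The chain rule, with $\sum_i|x_i|\le nr$ and $\sum_i|v_i|\le\sqrt n$, now bounds the derivatives of $R_{\rm out}$ on $\{q\ge q_0\}$. The first is $O(\|x\|)$, the second is $O(1)$, and for even $p$ the third is $O(1)$.

Where $|R_{\rm in}-R_{\rm out}|\le n\tau$, we have $R_{\rm out}=O(n)$ and hence $q=O(1)$. Both gradients are then $O(\sqrt n)$, and the derivative bounds for (14) follow. The lower bound on $R$ follows from $\sum_iW(x_i)\ge\|x\|^2-4n$.

(b) By (3) we may assume (9). We take $\delta\le\eta$. Let $x$ satisfy (4), and put

$$\Phi_{\rm in}=R_{\rm in}-H+L\sum_iW(x_i),\qquad \Phi_{\rm out}=R_{\rm out}-H+L\sum_iW(x_i),$$

$$Z=\frac{R_{\rm in}-R_{\rm out}}{n\tau},\qquad \theta=S'(Z)\in[0,1],\qquad v=\nabla R_{\rm in}-\nabla R_{\rm out}.$$

From (4) and the assumptions on $Q$ and $c$,

$$\big\|(1-\theta)\nabla\Phi_{\rm in}+\theta\nabla\Phi_{\rm out}\big\|\le\delta(2\sqrt n+\|x\|), \tag{16}$$

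$$(1-\theta)\nabla^2\Phi_{\rm in}+\theta\nabla^2\Phi_{\rm out}-\frac{S''(Z)}{n\tau}\,vv^T\succeq-2\delta I. \tag{17}$$

If $q\le q_0$, then $\theta=S''(Z)=0$ and the terms involving $R_{\rm out}$ are absent. The rest of the proof has four steps.

*Step (1): $x$ is close to the box.* Take the inner product of the vector in (16) with $x$. This gives

$$2L\sum_iW(x_i)\le C(n+\|x\|^2)\le C\Big(5n+\sum_iW(x_i)\Big),$$

where $C$ depends on neither $L$ nor $\tau$. Fix $L$ so large that this implies $\sum_iW(x_i)\le\nu^2n$. If $y$ is the projection of $x$ onto $[-1,1]^n$, then

$$\|x-y\|\le2\nu\sqrt n,\qquad r\le1+2\nu,\qquad q\le1+5\nu\le2. \tag{18}$$

With $L$ fixed, let $C_2\ge1$ bound $\|\nabla^2\Phi_{\rm in}\|$, $\|\nabla^2\Phi_{\rm out}\|$ and $\|v\|/\sqrt n$ on $\{q_0\le q\le2\}$. This constant does not depend on $\tau$.

*Step (2): if $\theta<1$, then Proposition 2.2 applies at $x$.* Since $Z<1$, we have $R_{\rm in}<R_{\rm out}+\nu n$. By Lemma 2.1 and $q\le2$, the right side is at most $(4+4\alpha)n$.

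Suppose that $q\ge T-\nu$. Then $|r-1|\le2\nu$, so $\|y\|\ge(1-4\nu)\sqrt n$ and

$$\|y-\hat x\|^2\le n-\|y\|^2\le8\nu n .$$

Hence $\|x-r\hat x\|\le(4\nu+\sqrt{8\nu})\sqrt n\le4\sqrt{\nu n}$. By Lemma 2.1, (18) and (5),

$$R_{\rm out}/n\le\vartheta(1)+5\nu+16\alpha\nu=P_*-4\nu .$$

Together with (13), this gives $R_{\rm in}\ge R_{\rm out}+\nu n$, a contradiction. So $q<T-\nu$.

*Step (3): $\theta$ is bounded away from zero.* Suppose $\theta<1$. By Step (2),

$$\nabla^2\Phi_{\rm in}=-\big(A-\operatorname{diag}(d')\big)+E,\qquad d_i'=d_i+LW''(x_i).$$

Since $w_iW''(x_i)=0$ for every $i$, the pair $(d',w)$ satisfies (7) with $\kappa=\nu/2$. Both vectors are bounded in the maximum norm by a constant $\Lambda$.

Apply Lemma 2.3 with a constant $k\ge4\|E\|_F^2/\lambda^2$. The event in that lemma does not depend on $x$. At most $k$ eigenvalues of $E$ exceed $\lambda/2$, while more than $k$ eigenvalues of $A-\operatorname{diag}(d')$ exceed $\lambda$. By a dimension count, $\nabla^2\Phi_{\rm in}$ has an eigenvalue below $-\lambda/2$.

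On the other hand, (17) gives $\nabla^2\Phi_{\rm in}\succeq-(2\delta+2C_2\theta)I$. Fix $\omega\in(0,\frac12)$ and $\delta\in(0,\eta]$ such that

$$2\delta+2C_2\omega<\lambda/2,\qquad 4\delta+C_2\omega\le\tfrac12\eta^2\sqrt{q_0}. \tag{19}$$

It follows that $\theta>\omega$. By (15), also $q>q_0$.

*Step (4): $x$ is nearly stationary for $\Phi_{\rm out}$.* If $\theta\ge1-\omega$, then $(1-\theta)\|v\|\le C_2\omega\sqrt n$.

If $\omega<\theta<1-\omega$, then $S''(Z)\ge s_\omega$ for some $s_\omega>0$ depending only on $\omega$. Testing (17) in the direction $v$ gives

$$\|v\|^2\le(C_2+2)\,\tau n/s_\omega .$$

Fix $\tau\in(0,\nu/2)$ so small that the right side is at most $\omega^2n$.

In both cases, (16) and (19) yield

$$\|\nabla\Phi_{\rm out}\|\le4\delta\sqrt n+(1-\theta)\|v\|\le\tfrac12\eta^2\|x\| .$$

Since $x_iW'(x_i)\ge0$, the hypothesis of Proposition 2.1 holds. That proposition and (18) give

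$$\|x-\hat x\|\le\eta\|x\|+|r-1|\sqrt n\le3\eta\sqrt n,\qquad H(\hat x)\ge\max_zH(z)-5\eta n .$$

Finally, $|f+H|\le\frac32\delta n$ on binary vectors. Therefore $f(\hat x)\le\min_zf(z)+8\eta n$, and $x$ is an $\varepsilon$-solution. □

By Theorem 3.1, any method that finds points satisfying (4) can be used. We record the simplest one. Let $p$ be even, put $\Phi=f+R$, and let $C_*$ bound both $\|\nabla^2\Phi\|$ and the Lipschitz constant of $\nabla^2\Phi$.

**Algorithm 3.1**

- **Step 0.** Choose any $x^0\in\mathbb R^n$ and set $x=x^0$.
- **Step 1.** While $\|\nabla\Phi(x)\|>\delta\sqrt n$, replace $x$ by $x-\nabla\Phi(x)/C_*$.
- **Step 2.** If $\nabla^2\Phi(x)\succeq-\delta I$, return $\hat x$.
- **Step 3.** Take a unit vector $v$ with $v^T\nabla^2\Phi(x)v<-\delta$ and $v^T\nabla\Phi(x)\le0$. Replace $x$ by $x+(\delta/C_*)v$ and go to Step 1.

**Proposition 3.1.** *Let $p$ be even. W.h.p., for all $Q,c$ as in Theorem 3.1(b) and all $x^0$, Algorithm 3.1 stops after at most $C(n+\|x^0\|^2)$ updates. It returns a binary vector whose value is within $\varepsilon n$ of the optimum of (1).*

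**Proof.** By Taylor's formula, an update in Step 1 lowers $\Phi$ by at least $\delta^2n/(2C_*)$, and one in Step 3 lowers it by at least $\delta^3/(3C_*^2)$. Theorem 3.1(a) and $\nabla R(0)=0$ give $\Phi(x^0)-\inf\Phi\le C(n+\|x^0\|^2)$. The last iterate satisfies (4), so Theorem 3.1(b) applies. □

The starting point may depend on the instance. It may, for example, be the worst binary vector that no single flip improves.

## 4. Comparison with separable penalties

The penalty (14) couples the coordinates through averages. We now show that penalties of the form (2) cannot replace it. In this section the $\xi_{ij}$ are standard Gaussian and $f=-H$. For a binary vector $z$, put $h_i(z)=z_i(Az)_i$.

**Lemma 4.1.** *Each of the following holds w.h.p.*

*(a) Some binary $z$ has $h_i(z)\ge0.34$ for all but $o(n)$ indices.*

*(b) Every binary $z$ with $H(z)\ge0.75n$ has $h_i(z)<0.33$ for at least $\kappa_0n$ indices, where $\kappa_0>0$ is an absolute constant.*

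*(c) For fixed $\omega>0$ and a sufficiently small $s=s(\omega)>0$, we have $|y^TAy|\le\omega\|y\|^2$ for every $y$ with at most $sn$ nonzero entries.*

**Proof.** Part (a) is due to Dandi, Gamarnik and Zdeborová [7], who prove it for every level below $h^*\approx0.3513$; see also [16]. Part (b) is proved in Appendix C.

For (c), a fixed unit vector $y$ satisfies $\mathbb P(|y^TAy|>\omega/2)\le2e^{-n\omega^2/16}$. Take a union bound over the supports, and over a $\frac14$-net of size $9^{sn}$ on each support. □

**Theorem 4.1.** *There is an absolute constant $\varepsilon_0>0$ such that the following holds w.h.p. for Gaussian $A$. For every even, lower semicontinuous $V:[-1,1]\to\mathbb R\cup\{+\infty\}$ that is finite somewhere, the function*

$$\Phi_V(x)=-H(x)+\sum_iV(x_i)$$

*has a local minimizer on $[-1,1]^n$ that is not an $\varepsilon_0$-solution. The function $V$ may depend on $n$ and on $A$.*

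**Proof.** We may assume that $\|A\|\le3$ and $\max_zH(z)\ge0.76n$. Let $x^*$ be a global minimizer of $\Phi_V$. If it is not an $\varepsilon_0$-solution, we are done, so suppose that it is.

By Markov's inequality, at most $10\varepsilon_0n$ indices violate one of the bounds

$$|x_i^*-\hat x_i^*|\le\sqrt{\varepsilon_0},\qquad |(A(x^*-\hat x^*))_i|\le\sqrt{\varepsilon_0}.$$

For small $\varepsilon_0$, Lemma 4.1(b) therefore gives an index $i$ with

$$u:=|x_i^*|\ge1-\sqrt{\varepsilon_0},\qquad h:=\hat x_i^*(Ax^*)_i\le0.335 .$$

Since $A_{ii}=0$ and $V$ is even, optimality in the $i$th coordinate gives $V(m)\ge V(u)+h(m-u)$ for all $m\in[-1,1]$. Taking $m=-u$ shows that $h\ge0$. Hence

$$V(m)\ge V(u)-0.335\,(1-|m|)\qquad\text{for all }m\in[-1,1]. \tag{20}$$

Let $z$ be as in Lemma 4.1(a). By part (b), $H(z)<0.75n$. Let $\varrho>0$ be a small absolute constant, and consider a point $x=z+y$ of the box with $\|y\|_1=\varrho n$.

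Split $y=y'+y''$, where $y'$ holds the entries larger than $\sqrt\varrho$ in absolute value. Then $y'$ has at most $\sqrt\varrho\,n$ nonzero entries, $\|y'\|^2\le2\varrho n$, and $\|y''\|^2\le\varrho^{3/2}n$. By Lemma 4.1(c) and $\|A\|\le3$, we can fix $\varrho$ so that $H(y)\le0.001\varrho n$ for all such $y$, and so that $6\sqrt\varrho\le0.005$.

We have $z_iy_i=-|y_i|$ and $1-|x_i|\le|y_i|$. Thus (20) gives

$$\Phi_V(x)+H(z)-nV(u)\ge\sum_i\big(h_i(z)-0.335\big)|y_i|-H(y)\ge0.004\varrho n-o(n).$$

The exceptional indices contribute only $o(n)$, because $\|Az\|\le3\sqrt n$ and $|y_i|\le2$. At the point $uz$, on the other hand,

$$\Phi_V(uz)+H(z)-nV(u)=(1-u^2)H(z)\le2\sqrt{\varepsilon_0}\,n,\qquad\|uz-z\|_1\le\sqrt{\varepsilon_0}\,n .$$

Take $\sqrt{\varepsilon_0}\le0.001\varrho$. Then the minimum of $\Phi_V$ over $\{x\in[-1,1]^n:\|x-z\|_1\le\varrho n\}$ is attained at a point $x$ with $\|x-z\|_1<\varrho n$. This point is a local minimizer on the box.

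The vectors $\hat x$ and $z$ differ in at most $\varrho n$ places. Hence $H(\hat x)\le H(z)+6\sqrt\varrho\,n\le0.755n$, and $x$ is not an $\varepsilon_0$-solution. □

Theorem 4.1 covers (2) for all $p,\alpha,\tau$. It shows that poor local minimizers exist, but not that a given continuation schedule will reach one.

## Appendix A. Proof of Lemma 2.2

We use the following facts about the Gaussian SK model, collected in [14, Sections 1–2]. For $\beta>1$, let $\mu$ be the distribution function of the Parisi measure, and let $u$ solve

$$u_t+\tfrac{\beta^2}2\big(u_{xx}+\mu(t)u_x^2\big)=0,\qquad u(1,x)=\ln\cosh x .$$

The limiting free energy is

$$F(\beta)=\ln2+u(0,0)-\tfrac{\beta^2}2\int_0^1t\mu(t)\,dt, \tag{21}$$

and $\beta P_*\le F(\beta)\le\beta P_*+\ln2$. The function $u$ is even in $x$, and its spatial derivatives are bounded and jointly continuous. Also $0<u_{xx}\le1$, and $u_x(t,\cdot)$ maps $\mathbb R$ onto $(-1,1)$.

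Let $dX_t=\beta^2\mu(t)u_x(t,X_t)\,dt+\beta\,dB_t$ with $X_0=0$. Then $N_t=u_x(t,X_t)$ satisfies

$$dN_t=\chi(t,N_t)\,dB_t,\qquad\text{where }\ \chi(t,u_x(t,x))=\beta u_{xx}(t,x).$$

One has $\mathbb EN_t^2=t$ on the support of the Parisi measure. By [14, Theorem 1.1], this support is an interval $[0,q_\beta]$ with $0<q_\beta<1$.

It follows that $\mathbb E\chi(t,N_t)^2=1$ on $[0,q_\beta]$. Since $\mu=1$ on $[q_\beta,1]$, we have $u(q_\beta,x)=\ln\cosh x+\beta^2(1-q_\beta)/2$. Therefore

$$\beta(1-q_\beta)=\beta\,\mathbb E(1-N_{q_\beta}^2)=\mathbb E\chi(q_\beta,N_{q_\beta})\le1 .$$

Put $I=\int_0^{q_\beta}t\mu(t)\,dt$ and $Y=\int_0^{q_\beta}\mathbb E\chi(t,N_t)\,dt$. Itô's formula gives

$$\mathbb Eu(q_\beta,X_{q_\beta})=u(0,0)+\tfrac{\beta^2}2I,\qquad \mathbb E\,X_{q_\beta}N_{q_\beta}=\beta^2I+\beta Y .$$

Insert these identities in (21) and use $\ln\cosh x\le x\tanh x$. We get

$$\beta P_*\le\ln2+\beta Y+\tfrac14\beta^2(1-q_\beta)^2<\beta Y+1 .$$

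Taking $\beta=2/\nu$ gives $Y\ge P_*-\nu/2$ and $q_\beta\ge1-\nu/2$.

It remains to smooth $\chi$. Multiply it by an even smooth cutoff with values in $[0,1]$, compactly supported in $(-1,1)$ and equal to one on $[-1+1/j,1-1/j]$. The product is continuous, bounded by $\beta$ and Lipschitz in $m$. Its diffusion agrees with $N$ on $[0,q_\beta]$ with probability tending to one as $j\to\infty$. Now mollify this coefficient. By Gronwall's inequality, a sufficiently fine mollification changes the diffusion arbitrarily little in $L^2$, uniformly in time.

We obtain a smooth even coefficient $\tilde\sigma\ge0$, vanishing for $|m|\ge1$, with diffusion $\tilde M$. The functions $\mathbb E\tilde\sigma(t,\tilde M_t)$ and $b(t):=\mathbb E\tilde\sigma(t,\tilde M_t)^2$ are uniformly as close as we wish to $\mathbb E\chi(t,N_t)$ and $1$. They are smooth by Itô's formula. The time change

$$t'=\int_0^tb(s)\,ds,\qquad \sigma(t',m)=\tilde\sigma(t,m)/\sqrt{b(t)}$$

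then gives all the stated properties. □

## Appendix B. Proof of Lemma 2.3

Let $\mathcal D_n$ be the set of $d\in[-\Lambda,\Lambda]^n$ that satisfy (7) for some $w\in[0,\Lambda]^n$. Put

$$Y(A,d)=\tfrac1n\operatorname{tr}\big(A-\operatorname{diag}(d)-\lambda I\big)_+ .$$

*Step (1): $\liminf_n\inf_{d\in\mathcal D_n}\mathbb EY(A,d)>0$.* Suppose not. Along a subsequence, $\mathbb EY\to0$ and the empirical law of the pairs $(d_i,w_i)$ converges. The limit is the law of a bounded pair $(\mathsf d,\mathsf w)$ with

$$\mathbb E\,\mathsf d\mathsf w^2\le2\,\mathbb E\mathsf w\,(\mathbb E\mathsf w^2)^{1/2}-\kappa. \tag{22}$$

By Pastur's theorem [20], the spectral distribution of $A-\operatorname{diag}(d)$ converges in probability to a law $\mathsf m$. Its transform $G(z)=\int(z-y)^{-1}\mathsf m(dy)$ satisfies

$$G(z)=\mathbb E\,(\Omega(z)+\mathsf d)^{-1},\qquad\Omega(z):=z-G(z),\qquad\operatorname{Im}z>0. \tag{23}$$

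Since $\mathbb EY\to0$, the law $\mathsf m$ is supported in $(-\infty,\lambda]$. On $(\lambda,\infty)$, the function $G$ is thus positive and decreasing, and $\Omega$ increases onto an interval $(u_0,\infty)$.

Taking imaginary parts in (23) gives $\mathbb E|\Omega(z)+\mathsf d|^{-2}<1$. By Fatou's lemma, $\mathbb E(u+\mathsf d)^{-2}\le1$ for all $u>u_0$. Integrating in $u$ over bounded intervals shows that $-\mathsf d\le u_0$ almost surely.

Hence (23) extends to the real point $z=3\lambda/2$, where $\Omega+\mathsf d$ is bounded below by a positive number. By the Cauchy–Schwarz inequality,

$$\mathbb E(z+\mathsf d)\mathsf w^2=\mathbb E(\Omega+\mathsf d)\mathsf w^2+G\,\mathbb E\mathsf w^2\ge\frac{(\mathbb E\mathsf w)^2}G+G\,\mathbb E\mathsf w^2\ge2\,\mathbb E\mathsf w\,(\mathbb E\mathsf w^2)^{1/2}.$$

With (22), this gives $\kappa\le z\Lambda^2=3\kappa/4$, a contradiction.

*Step (2): uniformity in $d$.* Form $A'$ from the truncated variables $\xi_{ij}\mathbf 1\{|\xi_{ij}|\le b\}$. The Hoffman–Wielandt inequality gives

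$$|Y(A,d)-Y(A',d)|\le n^{-1/2}\|A-A'\|_F\quad\text{for all }d .$$

For a large constant $b$, the right side is as small as we wish, both in mean and w.h.p.

The function $Y(A',d)$ is convex and $(\sqrt2/n)$-Lipschitz in the truncated variables. By Talagrand's convex concentration inequality, used as in [10], it deviates from its mean by any fixed amount with probability at most $e^{-c'n^2}$, for some $c'>0$ and all large $n$.

Also, $Y$ is $1$-Lipschitz in $d$ for the maximum norm, and $\mathcal D_n$ has nets of any fixed mesh with $e^{O(n)}$ points. A union bound and Step (1) show that w.h.p. $\inf_{\mathcal D_n}Y(A,d)\ge c''$ for a constant $c''>0$. When $\|A\|\le3$, at least $c''n/(3+\Lambda)$ eigenvalues must then exceed $\lambda$. □

## Appendix C. Numerical bounds

*Bounds on $P_*$.* A union bound in the Gaussian model gives $P_*\le\sqrt{\ln2}<0.84$.

For the lower bound we use the control formula of [2]. It states that $u(0,0)$ is the maximum, over progressively measurable $m$ with $|m_t|\le1$, of

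$$\mathbb E\Big[\ln\cosh\Big(\beta^2\!\int_0^1\mu(t)m_t\,dt+\beta B_1\Big)-\tfrac{\beta^2}2\int_0^1\mu(t)m_t^2\,dt\Big].$$

Take for $m$ a martingale with $\mathbb Em_t^2=t$, and use $\ln(2\cosh y)\ge m_1y$. Then (21) gives $F(\beta)\ge\beta\,\mathbb Em_1B_1$, so $P_*\ge\mathbb Em_1B_1$.

The martingale $\mathbb E[\operatorname{sgn}B_1\mid B_t]$ has a diffusion coefficient with mean $\sqrt{2/\pi}$ and second moment $\frac2\pi(1-t^2)^{-1/2}$. Reparametrizing it by its variance gives

$$P_*\ge\frac2\pi\int_0^1(1-t^2)^{-1/4}dt=\frac1\pi\,\mathrm B\big(\tfrac12,\tfrac34\big)>0.76 .$$

*Proof of Lemma 4.1(b).* Let $e$ be the all-ones vector and $\mathcal N$ the standard normal distribution function. For fixed $z$, the vector $(h_i(z))$ is centered Gaussian with covariance $(1-2/n)I+ee^T/n$. It can therefore be written as

$$ye+G-\langle G\rangle e .$$

Here $G$ has independent $N(0,1-2/n)$ entries, and $y=2H(z)/n$ is independent of $G$ with variance $2(n-1)/n^2$.

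Fix $y\ge1.5$ and a set $\mathcal I$ of at least $(1-\kappa_0)n$ indices. The event that $h_i(z)\ge0.33$ on $\mathcal I$ is independent of $\langle G\rangle$. Together with $\langle G\rangle\ge0.3$, it implies $G_i\ge0.63-y$ on $\mathcal I$. Its probability is thus at most

$$\mathcal N(y-0.63)^{(1-\kappa_0)n}\,e^{0.045n+o(n)}.$$

Integrate over $y$ and sum over $z$ and $\mathcal I$. Up to a term that vanishes as $\kappa_0\to0$, the exponential rate of the resulting bound is

$$\sup_{y\ge1.5}\Big\{\ln2-\frac{y^2}4+0.045+\ln\mathcal N(y-0.63)\Big\}.$$

The expression in braces decreases in $y$. At $y=1.5$ it is below $-0.03$, because $\mathcal N(0.87)<0.81$. The claim follows for small $\kappa_0$. □
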